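\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\Cl}{\operatorname{cl}}
\newcommand{\MinStop}{\operatorname{MinStop}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\PNP}{\mathsf P=\mathsf{NP}}

\title{Coatom Enumeration in Systematic Hypergraph Horn Functions:\\
A Deletion Theorem for Stopping Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coatoms of a hypergraph Horn function are the complements of the minimal
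stopping sets of the hypergraph. Zhu showed that they cannot be enumerated in
output-polynomial time unless $\PNP$. We ask what happens for
\emph{systematic} hypergraphs, in which every hyperedge has a private element.
These are the row supports of parity-check matrices $[\,M\mid I\,]$.
We prove that their coatoms, and also their meet-irreducible closed sets, can
be enumerated with polynomial delay and polynomial space, with no bound on rank
or frequency. Thus every binary linear code has a full-rank parity-check matrix
whose minimal stopping sets can be listed with polynomial delay.
The proof rests on a deletion theorem. More generally, when negative clauses on
the information elements are added, this theorem reduces the enumeration of
maximal models to that of the minimal transversals of those clauses.
For coatoms, private elements are needed only in the hyperedges that contain an
element of frequency at least three. The resulting class contains the
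frequency-two case. Unless $\PNP$, it is the largest tractable class defined by
prescribing which combinations of the frequencies one, two, and at least three
may occur in a hyperedge.
In contrast, adding pairwise disjoint two-element hyperedges to a systematic
hypergraph restores the lower bound, even for full-rank parity-check matrices
of direct sums of repetition codes.
\end{abstract}

\section{Introduction}\label{sec:intro}

B\'erczi, Boros, and Makino~\cite{BBM} associate with a hypergraph
$\cH\subseteq2^V$ the definite Horn CNF
\[
  \Phi_{\cH}=\bigwedge_{A\in\cH}\ \bigwedge_{v\in A}
  \bigl((A\setminus\{v\})\to v\bigr),
\]
and call the function it represents \emph{hypergraph Horn}. The models of
$\Phi_{\cH}$ are the closed sets of a closure system. Their complements are the
sets that meet no hyperedge in exactly one element. When the hyperedges are the
row supports of a parity-check matrix, these are the \emph{stopping sets} of
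the matrix, the erasure patterns on which iterative decoding makes no progress.
The coatoms of the closure system correspond to the minimal nonempty stopping
sets.

Zhu~\cite{Zhu} determined the complexity of coatom enumeration under bounds on
the rank and on the element frequency. The problem is easy if either bound is
at most two. If both are at least three, it has no output-polynomial algorithm
unless $\PNP$. That paper also points out that its restrictions concern the
matrix, since two parity-check matrices of one code can have different stopping
sets. This raises a question. Does every code have a matrix for which the
enumeration is easy, and in particular, is it easy for the systematic form
$[\,M\mid I\,]$?

We call a hypergraph \emph{systematic} if each hyperedge has a \emph{private}
element, one that lies in no other hyperedge. One private element of each
hyperedge is designated as its parity element, and the remaining elements are
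the information elements. Systematic hypergraphs have unbounded rank and
frequency. Every finite lattice is an interval in the closure lattice of one of
them, and their coatom extension problem is $\mathsf{NP}$-complete
(Proposition~\ref{prop:rich}). Nevertheless, we show that their coatoms can be
enumerated with polynomial delay and polynomial space.

The same holds for their meet-irreducible closed sets. Listing these is the
translation from a Horn formula to its characteristic models, studied by
Khardon~\cite{Khardon}. Babin~\cite{Babin} recently proved that this
translation is not output-polynomial in general unless $\PNP$. The
corresponding lower bound for maximal Horn models is due to Kavvadias, Sideri,
and Stavropoulos~\cite{KSS}. Known tractable cases of the translation include
$k$-meet-semidistributive lattices for fixed $k$~\cite{BMN} and acyclic bases
of bounded degree~\cite{DOV}; the latter paper surveys further cases.
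Systematic hypergraphs give a tractable case with cyclic implications and no
bound on premise size or degree.

Our main result is a deletion theorem. In its simplest form it says that if a
minimal stopping set of a systematic hypergraph has at least two information
elements, then one of them can be deleted so that the others are the
information elements of another minimal stopping set. For example, take one
hyperedge $\{u,v,p_{uv}\}$ for each edge $uv$ of a graph. The minimal stopping
sets then correspond to the connected vertex sets, and the theorem says that a
connected graph has a vertex that is not a cut vertex. For larger hyperedges,
connectivity is replaced by strong connectivity in a directed hypergraph. This
property does not usually survive the deletion of any vertex, as a directed
cycle shows. It does here because the implications with one-element premises
are symmetric, while larger premises can afford to lose an element.

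The general form of the theorem allows negative clauses on the information
elements. Repeated deletion then ends at a minimal transversal of these
clauses, so the maximal models are no harder to enumerate than those
transversals. For coatoms we also extend the theorem from single elements to
paths. This gives one algorithm for systematic hypergraphs and for hypergraphs
of frequency at most two, and it leads to a dichotomy in terms of the
frequencies that occur together in a hyperedge. Table~\ref{tab:results} lists
the results.

\begin{table}[t]
\centering\small
\caption{Results for $n$ elements and incidence length $L$. All stated delays
are achieved in polynomial space.}\label{tab:results}
\begin{tabularx}{\textwidth}{@{}XlX@{}}
\toprule
Input class & Output & Complexity\\
\midrule
Systematic & coatoms & delay $O(n^3L)$\\[1mm]
Systematic & meet-irreducibles & delay $O(n^4L)$\\[1mm]
Systematic, with negative clauses on information elements & maximal models &
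output-quasipolynomial; equivalent to minimal-transversal enumeration\\[1mm]
Every hyperedge with an element of frequency $\ge3$ has a private element &
coatoms & polynomial delay\\[1mm]
Systematic, plus disjoint pairs & coatoms &
not output-polynomial unless $\PNP$\\
\bottomrule
\end{tabularx}
\end{table}

The closest work in coding theory grows trapping sets from smaller ones.
Karimi and Banihashemi~\cite{KB} add one variable node at a time to short
cycles. Hashemi and Banihashemi~\cite{HB1,HB2} also add paths and lollipops,
and apply such searches to stopping sets. These algorithms, like those
of~\cite{RY,WKP}, are designed to find the structures up to a prescribed size.
We know of no earlier output-polynomial algorithm for the minimal stopping sets
of systematic matrices. Our proof of the deletion theorem borrows the cycle
contraction that Allamigeon~\cite{Allamigeon} uses to find the terminal strong
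components of a directed hypergraph. The new step is to count the conclusions
that the contraction uses and to deduce that some element is dispensable. The
enumeration itself is a reverse search in the sense of Avis and
Fukuda~\cite{AF}.

Section~\ref{sec:prelim} sets up the notation. Section~\ref{sec:deletion}
proves the deletion theorem, and Section~\ref{sec:consequences} derives the
algorithms for systematic hypergraphs. Section~\ref{sec:thresholds} treats
hyperedges without private elements and contains the lower bounds.
Section~\ref{sec:conclusion} closes with open questions.

\section{Preliminaries}\label{sec:prelim}

We first describe the output families in terms of stopping sets, and then
separate the parity elements from the information elements. We write $Y-y$ for
$Y\setminus\{y\}$ and $Y+y$ for $Y\cup\{y\}$.

\subsection{Closed sets and stopping sets}

Let $\cH$ be a family of nonempty subsets of a linearly ordered set $V$ with
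$n$ elements. Its incidence length is $L(\cH)=n+|\cH|+\sum_{A\in\cH}|A|$, and
its \emph{rank} is the largest size of a hyperedge. The \emph{frequency} of an
element is the number of hyperedges containing it.

A set $S\subseteq V$ is a \emph{stopping set} if $|A\cap S|\ne1$ for all
$A\in\cH$. Its complement is called \emph{closed}. The closure of $W\subseteq V$
is obtained by repeatedly adding an element that is the only missing element of
some hyperedge, which takes $O(L(\cH))$ time. The complement of this closure is
the largest stopping set disjoint from $W$.

We denote the family of minimal nonempty stopping sets by $\MinStop(\cH)$.
Their complements are the \emph{coatoms}. A proper closed set is
\emph{meet-irreducible} if it is not the intersection of two larger closed
sets. It is standard that these are the sets that are maximal among the closed
sets omitting $v$, for some $v\in V$; see, for example,
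\cite[Lemma~2.3]{Babin}.

A \emph{transversal} of a family $\cR\subseteq2^V$ is a set that meets all its
members, and $\Tr(\cR)$ is the family of minimal transversals. Let
$\MinStop(\cH,\cR)$ consist of the sets that are minimal among the stopping
sets of $\cH$ that are transversals of $\cR$. Their complements are the maximal
models of
\begin{equation}\label{eq:negative}
  \Phi_{\cH}\wedge\bigwedge_{R\in\cR}(R\to\bot).
\end{equation}

\subsection{Parity and information elements}

An element is \emph{private} if it has frequency one. Let $\cH_1$ be the family
of hyperedges that contain a private element, and let
$\cH_0=\cH\setminus\cH_1$. Thus $\cH$ is systematic when $\cH_0=\varnothing$.
Such hypergraphs are also called irredundant~\cite{BM}.

Choose a private element $p_A$ in each $A\in\cH_1$. These are the \emph{parity
elements}, and the set $X$ of all other elements is the \emph{information set}.
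A set $Y\subseteq X$ is \emph{admissible} if $|A\cap Y|\ne1$ for all
$A\in\cH_0$. In a systematic hypergraph every subset of $X$ is admissible. The
\emph{completion} of $Y$ is
\[
  \widehat Y=Y\cup\{p_A: A\in\cH_1,\ |A\cap Y|=1\}.
\]
The completion of an admissible set is a stopping set. Conversely, if $S$ is a
stopping set, then $S\cap X$ is admissible and its completion is contained in
$S$. A stopping set that contains $p_A$ also contains an element of
$A-p_A\subseteq X$. Hence
\begin{equation}\label{eq:coatoms}
  \MinStop(\cH)=\MinStop(\cH,\{X\}).
\end{equation}

\subsection{Complexity conventions}

An enumeration algorithm prints each solution once, as a characteristic vector,
in any order. It is \emph{output-polynomial} if its total time is polynomial in
the combined length of the input and the output. Its \emph{delay} is the
longest time it runs without printing a solution or halting. Space bounds do
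not count the printed output.

\section{A deletion theorem for stopping sets}\label{sec:deletion}

In this section we characterize the information parts of the members of
$\MinStop(\cH,\cR)$ by a property that we call criticality. We then show that
critical sets can be reduced one element at a time. The hypergraph $\cH$ is
arbitrary throughout.

\subsection{Critical sets}

For $Y\subseteq V$, define a hypergraph on $Y$ by
\[
  \cH[Y]=\{A\cap Y: A\in\cH,\ |A\cap Y|\ge2\},
\]
and let $\Cl_Y$ be its closure operator. Hyperedges that meet $Y$ only once are
discarded, so $Y$ is always a stopping set of $\cH[Y]$.

\begin{definition}
A transversal $Y$ of $\cR$ is \emph{$\cR$-critical} if no proper subset of $Y$
is both a stopping set of $\cH[Y]$ and a transversal of $\cR$. A nonempty set
$Y$ is \emph{irreducible} if $\varnothing$ and $Y$ are the only stopping sets
of $\cH[Y]$.
\end{definition}

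Every minimal transversal of $\cR$ is $\cR$-critical. A subset of a set $U$ is
$\{U\}$-critical exactly when it is irreducible.

\begin{lemma}\label{lem:bijection}
If $\cR\subseteq2^X$, then completion is a bijection from the admissible
$\cR$-critical subsets of $X$ onto $\MinStop(\cH,\cR)$. In particular, it maps
the admissible irreducible sets bijectively onto $\MinStop(\cH)$.
\end{lemma}

\begin{proof}
Whether $S$ is a transversal of $\cR$ depends only on $S\cap X$. So every
member of $\MinStop(\cH,\cR)$ is the completion of a unique admissible
transversal $Y$. Such a completion fails to be minimal exactly when there is an
admissible transversal $Z\subsetneq Y$ with $\widehat Z\subseteq\widehat Y$.

Let $Y$ be admissible and $Z\subseteq Y$. Then $Z$ is a stopping set of
$\cH[Y]$ if and only if every hyperedge that meets $Z$ exactly once also meets
$Y$ exactly once. For the hyperedges in $\cH_0$ this says that $Z$ is
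admissible. For those in $\cH_1$ it says that $\widehat Z\subseteq\widehat Y$.
This proves the first claim, and the second follows from~\eqref{eq:coatoms}.
\end{proof}

Let $Y$ be a transversal of $\cR$. We call $z\in Y$ \emph{decisive in $Y$} if
$R\cap Y\subseteq\Cl_Y(\{z\})$ for some $R\in\cR$. We call $z$ \emph{essential}
if $R\cap Y=\{z\}$ for some $R\in\cR$.

\begin{lemma}\label{lem:test}
A transversal $Y$ of $\cR$ is $\cR$-critical if and only if all its elements
are decisive in $Y$. This can be tested in $O\bigl(n(L(\cH)+L(\cR))\bigr)$
time.
\end{lemma}

\begin{proof}
The largest stopping set of $\cH[Y]$ that avoids $z$ is
$Y\setminus\Cl_Y(\{z\})$. It misses a member of $\cR$ exactly when $z$ is
decisive. The test needs one closure and one scan of $\cR$ for each $z$.
\end{proof}

\subsection{Implications that survive a deletion}

Deleting an element destroys the implications that conclude it. An implication
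that merely uses the element is retained, provided that its premise does not
become empty.

\begin{lemma}\label{lem:survive}
Let $y\in Y$ and $A\in\cH$, and suppose that $A\cap Y=T+h$ with $h\notin T$.
If $h\ne y$ and $T-y\ne\varnothing$, then $h\in\Cl_{Y-y}(T-y)$.
\end{lemma}

\begin{proof}
The set $A\cap(Y-y)=(T-y)+h$ has at least two elements, so it is a hyperedge of
$\cH[Y-y]$.
\end{proof}

Let $G_Y$ be the graph on $Y$ whose edges are the two-element hyperedges of
$\cH[Y]$. Applying Lemma~\ref{lem:survive} along a path gives
\begin{equation}\label{eq:path}
  z'\in\Cl_{Y-y}(\{z\})
  \quad\text{whenever $z$ and $z'$ are connected in $G_Y-y$.}
\end{equation}
The next lemma shows that few implications between different components of
$G_Y$ are needed to certify criticality. The set $K$ collects their
conclusions.

\begin{lemma}\label{lem:marking}
Let $Y$ be $\cR$-critical. Let $Q_1,\dots,Q_q$ be the components of $G_Y$ that
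contain no essential element, and suppose that $q\ge1$. Then each $Q_i$ has at
least two vertices. Moreover, there is a set $K\subseteq Y$ with $|K|\le2q-1$
such that $Y-y$ is $\cR$-critical whenever $y\in Q_i\setminus K$ and $Q_i-y$ is
connected.
\end{lemma}

\begin{proof}
An isolated vertex $z$ of $G_Y$ has $\Cl_Y(\{z\})=\{z\}$. Since $z$ is decisive
and $Y$ is a transversal, $z$ is essential. Hence $|Q_i|\ge2$.

Call $y$ a \emph{candidate} if it lies in some $Q_i$ and $Q_i-y$ is connected.
A candidate is not essential, so $Y-y$ is a transversal. We maintain a set
$K\subseteq Y$, a set $D\subseteq Y$, and a partition of $Y\setminus D$ into
\emph{blocks}, each of which is a union of components of $G_Y$. The following
will hold for every candidate $y\notin K$.
\begin{enumerate}
\item[(a)] If $B$ is a block and $z\in B-y$, then
  $B-y\subseteq\Cl_{Y-y}(\{z\})$.
\item[(b)] Every element of $D-y$ is decisive in $Y-y$.
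\end{enumerate}
Initially $K$ is empty, the blocks are $Q_1,\dots,Q_q$, and $D$ is the union of
the other components. Property (a) follows from~\eqref{eq:path}. So does (b),
because each element of $D$ is joined to an essential element by a path inside
$D$, and $y\notin D$.

As long as there is a block, we apply the first applicable one of three rules.

\emph{Rule 1.} If a block $B$ contains $R\cap Y$ for some $R\in\cR$, move $B$
into $D$. Since $R\cap(Y-y)\subseteq B-y$, property (a) gives (b) for the
elements of $B-y$.

Suppose that Rule 1 does not apply, and let $B$ be any block. Its elements are
decisive in $Y$, so $B$ is not closed in $\cH[Y]$. We can therefore choose a
hyperedge $A$ with
\[
  A\cap Y=T_B+h_B,\qquad \varnothing\ne T_B\subseteq B,\qquad h_B\notin B.
\]
We have $|T_B|\ge2$, since otherwise $A\cap Y$ would be an edge of $G_Y$
leaving $B$. Thus $T_B-y$ is nonempty for every $y$. By (a) and
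Lemma~\ref{lem:survive}, every candidate $y\notin K+h_B$ satisfies
\begin{equation}\label{eq:exit}
  h_B\in\Cl_{Y-y}(\{z\})\qquad\text{for all }z\in B-y.
\end{equation}

\emph{Rule 2.} If $h_B\in D$ for some block $B$, add $h_B$ to $K$ and move $B$
into $D$. For a candidate $y$ outside the enlarged set $K$, the element $h_B$
is decisive in $Y-y$ by (b). By~\eqref{eq:exit}, so is every element of $B-y$.

\emph{Rule 3.} Otherwise each $h_B$ lies in a block other than $B$. Following
these elements from block to block, we find distinct blocks
$B_1,\dots,B_\ell$ with $\ell\ge2$ and $h_{B_j}\in B_{j+1}$, where indices are
taken modulo $\ell$. Add $h_{B_1},\dots,h_{B_\ell}$ to $K$ and merge these
blocks. Let $y$ be a candidate outside the enlarged set $K$.
By~\eqref{eq:exit} and (a), a closed set of $\cH[Y-y]$ that meets $B_j-y$
contains $B_{j+1}-y$. Hence (a) holds for the merged block.

Rules 1 and 2 reduce the number of blocks by one and add at most one element to
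$K$. Rule 3 reduces it by $\ell-1$ and adds at most $\ell\le2(\ell-1)$
elements. The number of blocks falls from $q$ to zero, and the last step uses
Rule 1 or Rule 2. Therefore $|K|\le2q-1$ at the end. At that point $D=Y$, so
(b) and Lemma~\ref{lem:test} show that $Y-y$ is $\cR$-critical for every
candidate $y\notin K$.
\end{proof}

\subsection{The deletion theorem}

Each component $Q_i$ supplies two candidates, and $K$ is too small to contain
them all. This gives the main structural result.

\begin{theorem}\label{thm:deletion}
Let $\cH$ be a hypergraph on $V$, and let $\cR\subseteq2^V$. If $Y$ is
$\cR$-critical and is not a minimal transversal of $\cR$, then $Y-y$ is
$\cR$-critical for some $y\in Y$. In particular, every irreducible set $Y$ with
$|Y|\ge2$ has an element $y$ such that $Y-y$ is irreducible.
\end{theorem}

\begin{proof}
Let $q$ be the number of components of $G_Y$ without an essential element.
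Suppose first that $q\ge1$. Each of these components has at least two vertices,
so a spanning tree of it has at least two leaves. Deleting such a leaf keeps
the component connected. Among these $2q$ or more leaves, one lies outside the
set $K$ of Lemma~\ref{lem:marking}, and we take it as $y$.

Suppose now that $q=0$. Since $Y$ is not a minimal transversal, some element is
not essential. Choose $y$ at maximum distance in $G_Y$ from the set of
essential elements. Then $y$ is not essential, so $Y-y$ is a transversal. For
every $z\in Y-y$, a shortest path from $z$ to the essential elements avoids
$y$. By~\eqref{eq:path}, $z$ is decisive in $Y-y$, and Lemma~\ref{lem:test}
applies.

The last statement is the case $\cR=\{V\}$, in which the minimal transversals
are the singletons.
\end{proof}

For example, take the hyperedges $\{a,a'\}$, $\{b,b'\}$, $\{c,c'\}$,
$\{a,a',b\}$, $\{b,b',c\}$, and $\{c,c',a\}$. They imitate a directed triangle
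on three pairs, and the set $Y$ of all six elements is irreducible. The set
$Y-a$ is not irreducible, because $\{c,c'\}$ is closed in $\cH[Y-a]$. The proof
gives $K=\{a,b,c\}$, so any of $a',b',c'$ can be deleted. Deleting $a'$ turns
the hyperedge $\{a,a',b\}$ into the equality $\{a,b\}$.

\section{Complexity consequences}\label{sec:consequences}

The deletion theorem arranges the critical sets in a forest. We first traverse
this forest and then specialize the family $\cR$.

\subsection{Maximal models}

\begin{proposition}\label{prop:search}
Let $\cH$ be a hypergraph on $V$, let $U\subseteq V$ and $\cR\subseteq2^U$, and
put $L=L(\cH)+L(\cR)$. The $\cR$-critical subsets of $U$ can be partitioned
into classes, each containing exactly one member of $\Tr(\cR)$. Given that
member, its class can be enumerated with delay $O(n^3L)$ and polynomial space.
\end{proposition}

\begin{proof}
Let $Y\subseteq U$ be $\cR$-critical with $Y\notin\Tr(\cR)$. Its \emph{parent}
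is $Y-y$, where $y$ is the least element for which $Y-y$ is $\cR$-critical.
The parent exists by Theorem~\ref{thm:deletion}. This defines a forest of depth
at most $n$ whose roots are the members of $\Tr(\cR)$. The classes are its
trees.

To find the children of $Y$, test for each $x\in U\setminus Y$ whether $Y+x$ is
$\cR$-critical and has parent $Y$. This takes $O(n^2)$ applications of
Lemma~\ref{lem:test}, and hence $O(n^3L)$ time. Traverse a tree depth-first,
storing only the current branch and the position of each scan for children.

To bound the delay we alternate the time of output~\cite{Uno}: a node of even
depth is printed when it is entered, and a node of odd depth when it is left.
Of any two consecutive events of entering or leaving a node, at least one
prints a set. Consecutive events are $O(n^3L)$ time apart.
\end{proof}

\begin{theorem}\label{thm:models}
Let $\cH$ be systematic with information set $X$, let $\cR\subseteq2^X$, and
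put $L=L(\cH)+L(\cR)$. The number $N$ of maximal models of~\eqref{eq:negative}
is at least $|\Tr(\cR)|$. An enumeration of $\Tr(\cR)$ with total time $t$ and
delay $d$ yields an enumeration of these models with total time
$O(t+n^3L(N+1))$, delay $O(d+n^3L)$, and polynomial additional space.
\end{theorem}

\begin{proof}
Every subset of $X$ is admissible. By Lemma~\ref{lem:bijection}, the maximal
models are the sets $V\setminus\widehat Y$, where $Y$ ranges over the
$\cR$-critical subsets of $X$. Each time a minimal transversal is produced,
list its class by Proposition~\ref{prop:search} with $U=X$.
\end{proof}

Fredman and Khachiyan~\cite{FK} enumerate minimal transversals in time
$s^{O(\log s)}$, where $s$ is the combined input and output length. The models
in Theorem~\ref{thm:models} can therefore be enumerated in
output-quasipolynomial time. When $\cH$ is empty, they are the complements of
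the members of $\Tr(\cR)$. So the problem in Theorem~\ref{thm:models} has an
output-polynomial algorithm if and only if minimal-transversal enumeration has
one.

\subsection{Coatoms and meet-irreducible closed sets}

If $\cR$ consists of one set $R$, its minimal transversals are the singletons
in $R$. This case covers both of our main output families.

\begin{corollary}\label{cor:coatoms}
The coatoms of a systematic hypergraph $\cH$ can be enumerated with delay
$O(n^3L(\cH))$ and polynomial space.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:models} with $\cR=\{X\}$, and use~\eqref{eq:coatoms}.
\end{proof}

Gaussian elimination turns any parity-check matrix into a systematic full-rank
matrix of the same code. Thus every binary linear code has a parity-check
matrix, computable in polynomial time, whose minimal stopping sets can be
listed with polynomial delay. Elimination generally changes the stopping sets,
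so this does not list those of the original matrix.

\begin{corollary}\label{cor:irreducibles}
The meet-irreducible closed sets of a systematic hypergraph $\cH$ can be
enumerated with delay $O(n^4L(\cH))$ and polynomial space.
\end{corollary}

\begin{proof}
For $v\in V$, let $\mathcal F_v$ be the family of sets that are minimal among
the stopping sets containing $v$. We must list the complements of the members
of $\bigcup_v\mathcal F_v$.

If $v\in X$, then $\mathcal F_v=\MinStop(\cH,\{\{v\}\})$. Suppose that
$v=p_A$. The hypergraph $\cH-A$ on $V-v$ is systematic with the same
information set $X$. A set $S$ containing $v$ is a stopping set of $\cH$
exactly when $S-v$ is a stopping set of $\cH-A$ that meets $A-v$. Hence
\[
  \mathcal F_v=\{S+v: S\in\MinStop(\cH-A,\{A-v\})\}.
\]
In both cases Theorem~\ref{thm:models} lists $\mathcal F_v$ with delay
$O(n^3L(\cH))$. A stopping set $S$ containing $v$ belongs to $\mathcal F_v$
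exactly when $v$ lies in the closure of $(V\setminus S)+z$ for all $z\in S$.
So membership can be tested in $O(nL(\cH))$ time.

Repetitions are avoided by the standard method for unions~\cite{DS}. To list
$\mathcal F\cup\mathcal F_v$, run an enumerator for $\mathcal F$. Print each of
its sets that lies outside $\mathcal F_v$. In place of each set that lies in
$\mathcal F_v$, print the next set from the enumerator for $\mathcal F_v$; this
is requested only $|\mathcal F\cap\mathcal F_v|$ times. Finally, print the rest
of $\mathcal F_v$. Adding one family in this way increases the delay by
$O(n^3L(\cH))$, and there are $n$ families.
\end{proof}

\subsection{Comparison with arbitrary hypergraphs}

The deletion theorem also has a consequence for hypergraphs that are not
systematic. Although $\MinStop(\cH)$ is hard to enumerate, the union of these
families over all subhypergraphs is easy. In coding terms, its members are the
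trapping sets that become minimal stopping sets when their degree-one checks
are removed.

\begin{corollary}\label{cor:union}
For every hypergraph $\cH$ on $V$, the family
$\bigcup_{\cH'\subseteq\cH}\MinStop(\cH')$, where each $\cH'$ has ground set
$V$, can be enumerated with delay $O(n^3L(\cH))$ and polynomial space.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:search} with $U=V$ and $\cR=\{V\}$, it suffices to
show that this is the family of irreducible sets. If $Y\in\MinStop(\cH')$, then
no hyperedge of $\cH'$ meets $Y$ exactly once. Every stopping set of $\cH[Y]$
is therefore a stopping set of $\cH'$, so $Y$ is irreducible. Conversely, an
irreducible set $Y$ is a minimal stopping set of
$\{A\in\cH:|A\cap Y|\ne1\}$.
\end{proof}

Two other features of arbitrary hypergraphs persist in the systematic case. The
\emph{coatom extension problem} asks whether some coatom contains a given set
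and avoids another given set.

\begin{proposition}\label{prop:rich}
Every finite lattice is isomorphic to an interval in the lattice of closed sets
of a systematic hypergraph. Coatom extension is $\mathsf{NP}$-complete for
systematic hypergraphs.
\end{proposition}

\begin{proof}
Obtain $\cH^+$ from an arbitrary hypergraph $\cH$ by adding a new private
element to each hyperedge. The stopping sets of $\cH^+$ that avoid the new
elements are exactly those of $\cH$. So the closed sets of $\cH$ form an upper
interval in the lattice of $\cH^+$. Every finite lattice is isomorphic to the
poset of proper closed sets of some hypergraph~\cite[Corollary~3.13]{Zhu},
which gives the first claim. Coatom extension is $\mathsf{NP}$-complete for
arbitrary hypergraphs~\cite[Theorem~4.8]{Zhu}. An instance on $\cH$ reduces to
one on $\cH^+$ by also requiring the coatom to contain all the new elements.
\end{proof}

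\section{Thresholds beyond systematic form}\label{sec:thresholds}

When $\cH_0$ is nonempty, deleting an element can destroy admissibility. We
show that this can be repaired if all elements of the hyperedges in $\cH_0$
have frequency two. We then give two lower bounds that limit further
extensions.

\subsection{Locally systematic hypergraphs}

Call $\cH$ \emph{locally systematic} if every hyperedge that contains an
element of frequency at least three also contains a private element.
Equivalently, every hyperedge in $\cH_0$ consists of elements of frequency
exactly two. This class contains all systematic hypergraphs and all hypergraphs
of maximum frequency at most two. We assume in this subsection that $\cH$
belongs to it.

Following the graph representation of the frequency-two case in~\cite{Zhu}, let
$\Lambda$ be the multigraph with vertex set $\cH$ in which each element of
frequency two is an edge joining the two hyperedges that contain it. We
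identify paths and cycles of $\Lambda$ with their edge sets. A path has at
least one edge and distinct ends, and two parallel edges form a cycle.

Let $Y$ be admissible. A \emph{link} of $Y$ is a hyperedge $A\in\cH_0$ with
$|A\cap Y|=2$. The \emph{threads} of $Y$ are the classes of the equivalence
relation on $Y$ generated by the pairs $A\cap Y$, where $A$ is a link. Each
thread is of one of three kinds: a single element of frequency other than two,
a path whose inner vertices are links and whose ends are not, or a cycle in
which at most one vertex is not a link.

A vertex of $\Lambda$ is \emph{unused} if it belongs to $\cH_0$ and is disjoint
from $Y$. An \emph{ear} of $Y$ is a subset of $X\setminus Y$ that is either a
single element of frequency other than two, or a path whose inner vertices are
unused and whose ends are not.

\begin{lemma}\label{lem:ears}
Let $Y$ be admissible. If $D$ is an ear of $Y$, then $Y\cup D$ is admissible
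and has $D$ as a thread. If $T$ is a thread of $Y$ that is not a cycle, then
$Y\setminus T$ is admissible and has $T$ as an ear.
\end{lemma}

\begin{proof}
An element of frequency other than two lies in no hyperedge of $\cH_0$, so only
paths need to be considered. The inner vertices of $D$ become links of
$Y\cup D$. An end of $D$ in $\cH_0$ meets $Y$ at least twice, so it meets
$Y\cup D$ at least three times and is not a link. Likewise, the inner vertices
of $T$ are disjoint from $Y\setminus T$. An end of $T$ in $\cH_0$ meets $Y$ at
least three times, and so meets $Y\setminus T$ at least twice. No other
hyperedge of $\cH_0$ is affected.
\end{proof}

To \emph{contract} a path, we delete its inner vertices and replace its
elements by one new element that lies in exactly its two ends.

\begin{lemma}\label{lem:contract}
Let $D_1,\dots,D_k$ be pairwise disjoint paths contained in a set
$Y\subseteq X$, and suppose that no inner vertex of $D_i$ contains an element
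of $Y\setminus D_i$. Then $Y$ is irreducible if and only if its image is
irreducible after these paths are contracted.
\end{lemma}

\begin{proof}
Each inner vertex of $D_i$ meets $Y$ in two consecutive elements of $D_i$.
These hyperedges say precisely that a stopping set of $\cH[Y]$ contains all of
$D_i$ or none of it. Each end of $D_i$ contains exactly one element of $D_i$,
and no further hyperedge meets $D_i$. Contraction therefore induces a bijection
of stopping sets that preserves the empty set and the whole set.
\end{proof}

\begin{lemma}\label{lem:threads}
Let $Y$ be admissible and irreducible, with at least two threads. Then no
thread is a cycle, and $Y\setminus T$ is admissible and irreducible for some
thread $T$.
\end{lemma}

\begin{proof}
A cycle contained in $Y$ meets every hyperedge in zero or two elements. It is
thus a stopping set of $\cH[Y]$ and equals $Y$. So no thread is a cycle.

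Contract all threads that are paths. By Lemma~\ref{lem:contract}, we obtain an
irreducible set with one element for each thread. By
Theorem~\ref{thm:deletion}, it remains irreducible after the element
representing some thread $T$ is deleted. Applying Lemma~\ref{lem:contract} to
the remaining paths shows that $Y\setminus T$ is irreducible. It is admissible
by Lemma~\ref{lem:ears}.
\end{proof}

The \emph{label} of a path is the smaller of its first and last elements, and a
single element is its own label. For $Y$ as in Lemma~\ref{lem:threads}, the
\emph{parent} of $Y$ is now $Y\setminus T$, where $T$ has the least label among
the threads for which $Y\setminus T$ is irreducible.

A set can have exponentially many ears, so we cannot test them one by one. The
\emph{type} of a path records its two ends, each together with the element of
the path at that end. An ear that is not a path has a type of its own. There
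are $O(n^2)$ types.

\begin{lemma}\label{lem:types}
Let $Y$ be admissible and irreducible, and let $D$ and $D'$ be ears of $Y$ of
the same type. Then $Y\cup D$ is irreducible with parent $Y$ if and only if
$Y\cup D'$ is.
\end{lemma}

\begin{proof}
We may assume that $D$ and $D'$ are paths. The links of $Y\cup D$ are the inner
vertices of $D$ and the links of $Y$ that are not ends of $D$. So $Y\cup D$ and
$Y\cup D'$ have the same threads apart from $D$ and $D'$, and these two have
the same label.

Let $W=Y$, or let $W=Y\setminus T$ for one of the common threads $T$.
Contracting $D$ in $W\cup D$ and contracting $D'$ in $W\cup D'$ give the same
nonempty intersections with hyperedges. By Lemma~\ref{lem:contract}, $W\cup D$
is irreducible if and only if $W\cup D'$ is. Finally, deleting $D$ from
$Y\cup D$ and deleting $D'$ from $Y\cup D'$ both leave $Y$. All the tests that
determine the parent therefore have the same outcomes for the two sets.
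\end{proof}

\begin{theorem}\label{thm:local}
The coatoms of a locally systematic hypergraph can be enumerated with
polynomial delay and polynomial space.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bijection}, it suffices to list the admissible irreducible
sets. The parent relation arranges them in a forest of depth at most $n$. We
use the fact that the paths between two given vertices of a multigraph can be
listed with polynomial delay and space~\cite{RT}. One extends a partial path
only when the target remains reachable.

The roots are the admissible sets $Y$ with exactly one thread. Every such set
is irreducible, because $G_Y$ is connected. By Lemma~\ref{lem:ears} and the
description of threads, the roots are the ears of $\varnothing$ and the cycles
of $\Lambda$ with at most one vertex in $\cH_1$. Group the ears by type. Group
the cycles inside $\cH_0$ by their least element. Group the other cycles by
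their vertex $A\in\cH_1$ and their least element in $A$. There are polynomially
many groups. Apart from groups with at most one member, listing a group amounts
to listing the paths between two fixed vertices in a submultigraph of
$\Lambda$. So the roots can be listed with polynomial delay and space.

By Lemma~\ref{lem:ears}, every child of $Y$ is $Y\cup D$ for a unique ear $D$
of $Y$. For each type, find one ear if there is any, and test in polynomial
time whether it gives a child. If it does, list all ears of that type, and
otherwise skip the type. By Lemma~\ref{lem:types}, this lists exactly the
children of $Y$, with polynomial delay and space.

Traverse the forest depth-first, and print $V\setminus\widehat Y$ on entering
$Y$. At most $n+1$ of these enumerators are active at any time. Between two
outputs, each is advanced at most once.
\end{proof}

\subsection{A dichotomy for frequency patterns}

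The \emph{pattern} of a hyperedge $A$ is the set
$\{\min(f(v),3):v\in A\}\subseteq\{1,2,3\}$, where $f(v)$ is the frequency of
$v$. A hypergraph is locally systematic exactly when neither $\{3\}$ nor
$\{2,3\}$ occurs as a pattern. Each of these two patterns gives hardness on its
own.

\begin{theorem}\label{thm:dichotomy}
Let $\Pi$ be a family of nonempty subsets of $\{1,2,3\}$, and consider the
hypergraphs all of whose patterns belong to $\Pi$. If $\Pi$ contains neither
$\{3\}$ nor $\{2,3\}$, their coatoms can be enumerated with polynomial delay
and polynomial space. Otherwise there is no output-polynomial algorithm unless
$\PNP$, even for rank at most three.
\end{theorem}

\begin{proof}
The first statement is Theorem~\ref{thm:local}. For the second, we start from
hypergraphs whose hyperedges have size two or three. Their coatoms cannot be
enumerated in output-polynomial time unless $\PNP$~\cite[Theorem~4.9]{Zhu}.

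For each element $v$, introduce three new elements, and add all six pairs on
these and $v$ as hyperedges. Every frequency is now at least three, so every
pattern is $\{3\}$.

To obtain the pattern $\{2,3\}$, continue from this hypergraph. In each
hyperedge $A$, replace one element $v$ by a new element $v_A$, and add the
hyperedge $\{v,v_A\}$. The old frequencies are unchanged, and the new elements
have frequency two. Every hyperedge now contains an old element and a new one.

In both constructions, the two-element hyperedges force each new element to
agree with the element from which it arose. The stopping sets thus correspond
to the original ones by an inclusion-preserving bijection whose inverse is
restriction. The size grows by a constant factor, so the lower bound transfers.
\end{proof}

\subsection{Hardness after adding disjoint pairs}

Another natural relaxation asks only that $\cH_0$ be systematic once the
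hyperedges of $\cH_1$ have been removed. The identity block of the parity-check
matrix is then replaced by a triangular block with two identity blocks on its
diagonal. This case is already hard. The reduction uses a layered digraph of
the kind familiar from the problem of paths with forbidden pairs~\cite{GMO}.

\begin{theorem}\label{thm:pairs}
Unless $\PNP$, there is no output-polynomial algorithm for the coatoms of
hypergraphs in which $\cH_0$ consists of pairwise disjoint two-element sets.
This holds even if the rank is at most $14$, all frequencies are at most $8$,
and the incidence matrix is a full-rank parity-check matrix of a direct sum of
binary repetition codes of length three.
\end{theorem}

\begin{proof}
Satisfiability is $\mathsf{NP}$-complete for formulas in which each clause has
three distinct variables and each variable occurs in at most four
clauses~\cite{Tovey}. Let $C_1,\dots,C_m$ be the clauses of such a formula,
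with $m\ge3$. Form a digraph on the set $O$ of literal occurrences. It has an
arc from every occurrence in $C_i$ to every occurrence in $C_{i+1}$, with
indices modulo $m$. It also has arcs in both directions between any two
complementary occurrences. There are no loops, and all in-degrees and
out-degrees lie between three and six.

Consider the inclusion-minimal vertex sets of directed cycles. Every
complementary pair is one. Any other contains no complementary pair, so its
cycle follows the clauses in cyclic order and visits each of them. Conversely,
one occurrence from each clause, with no two complementary, induces a directed
$m$-cycle. The minimal sets are therefore the complementary pairs and these
consistent selections. A consistent selection exists exactly when the formula
is satisfiable.

Let $N^-(u)$ be the set of in-neighbours of $u$. For each $u\in O$, take three
elements $u,u',p_u$ and the two hyperedges
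\[
  B_u=\{u,u'\},\qquad
  A_u=\{u,p_u\}\cup\bigcup_{w\in N^-(u)}B_w .
\]
The private elements are the elements $p_u$, so $\cH_0=\{B_u:u\in O\}$. The
degree bounds give rank at most $14$ and frequency at most $8$. Adding the rows
$B_w$ with $w\in N^-(u)$ to the row $A_u$ modulo two leaves $\{u,p_u\}$. So the
rows are independent, and the code is defined by $u=u'=p_u$ for all $u\in O$.

The admissible sets are the sets $Y_W=\bigcup_{u\in W}B_u$ with
$W\subseteq O$. For $Z\subseteq O$, we have $|A_u\cap Y_Z|=1$ exactly when $u$
belongs to $Z$ and has no in-neighbour in $Z$. Hence the stopping sets of
$\cH[Y_W]$ are the sets $Y_Z$ with $Z\subseteq W$ such that
\begin{equation}\label{eq:digraph}
  \text{every $u\in Z$ with an in-neighbour in $W$ has an in-neighbour in $Z$.}
\end{equation}
Let $W$ be nonempty. If some $u\in W$ has no in-neighbour in $W$, then $\{u\}$
satisfies~\eqref{eq:digraph}, and $Y_W$ is irreducible exactly when $W=\{u\}$.
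Otherwise every nonempty set satisfying~\eqref{eq:digraph} contains a directed
cycle, and the vertex set of every directed cycle in $W$
satisfies~\eqref{eq:digraph}. In that case $Y_W$ is irreducible exactly when
$W$ is an inclusion-minimal vertex set of a directed cycle.

Let $c$ be $|O|$ plus the number of complementary pairs. By
Lemma~\ref{lem:bijection}, there are exactly $c$ coatoms if the formula is
unsatisfiable, and more otherwise. Run a supposed output-polynomial algorithm
for the polynomial number of steps that it is allowed on an instance with $c$
outputs. The formula is unsatisfiable if and only if the algorithm halts within
this time with exactly $c$ outputs.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

One private element in each hyperedge makes the coatoms and the
meet-irreducible closed sets of a hypergraph Horn function enumerable with
polynomial delay and polynomial space. For coatoms, hyperedges whose elements
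all have frequency two may be present as well. The difficulty of listing
minimal stopping sets thus depends on the choice of matrix. Every binary linear
code has an easy parity-check matrix, while direct sums of repetition codes
already have a family of full-rank matrices that is hard unless $\PNP$.

Three questions are not settled here. The first is the complexity of coatom
enumeration when a fixed number of arbitrary hyperedges is added to a
systematic hypergraph, as happens when a few redundant checks are appended. The
second is whether Corollary~\ref{cor:irreducibles} extends to locally
systematic hypergraphs. The third is whether the maximal models
of~\eqref{eq:negative} can still be enumerated in output-quasipolynomial time
when $\cH$ is systematic and the negative clauses may contain parity elements.

\end{document}
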